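# Optimal Labelings of Poisson Random Finite Sets and the Limits of GLMB Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract—A labeled random finite set (RFS) model of Poisson births needs a rule for attaching labels to the new objects. Under the rule of Vo and Vo, one scan of $N$ new objects yields $N!$ equally weighted hypotheses. We determine how far a better rule can reduce this number. We consider uniform Poisson births in dimension $d\ge2$, observed once without clutter or missed detections, with Gaussian noise of standard deviation $\sigma$ in units of the object spacing. The expected number of objects $n$ tends to infinity, and then $\sigma\to0$. Among generalized labeled multi-Bernoulli (GLMB) births whose unlabeled version is exactly Poisson, the best choice requires truncation to keep $\exp(\Theta(n\sigma))$ hypotheses. Among all labelings, the optimum in the plane is $\exp((4\pi+o(1))n\sigma^2\log(1/\sigma))$ label hypotheses, and for $d\ge3$ it is $\exp(\Theta(n\sigma^2))$. The last two lower bounds also hold for every approximation of the posterior by a mixture of labeled multi-Bernoulli densities. The unlabeled posterior, in contrast, is a single multi-Bernoulli.**

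**Index Terms—Random finite set, labeled RFS, Poisson birth, conjugate prior, hypothesis truncation, lower bound.**

## I. Introduction

Labeled RFSs allow a Bayesian multi-object filter to report the identities of objects together with their states. They were introduced by Vo and Vo [1], who showed that the GLMB family is closed under the standard prediction and update. The resulting filter is run by discarding hypotheses of small weight, and the error is governed by the weight discarded [2]. Its cost therefore depends on how many hypotheses carry the posterior mass.

Some of these hypotheses are created by the labels themselves. The labeled Poisson RFS of [1, Sec. III-B] numbers the objects in the order in which they are sampled. All $N!$ assignments of labels to $N$ detected newborn objects then have the same weight, however accurate the sensor is. García-Fernández, Svensson and Morelande [3] pointed out this total ambiguity, and labeling uncertainty between tracks that pass close to each other is analyzed in [4]. Unlabeled conjugate priors [5], [6] avoid the ambiguity, while measurement-driven births [7] tie the labels to the data.

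The framework of [1] permits other labelings of the same Poisson RFS, since labels may depend on the birth positions. This paper asks how much of the ambiguity the best labeling removes. For the model described in the abstract, the logarithm of the number of terms that must be kept is as follows.

| Birth model and quantity counted | $d=2$ | $d\ge3$ |
|---|---|---|
| Labeled Poisson RFS of [1], hypotheses | $\sim n\log n$ | $\sim n\log n$ |
| Best exactly Poisson GLMB, hypotheses | $\Theta(n\sigma)$ | $\Theta(n\sigma)$ |
| Best labeling, label hypotheses | $(4\pi+o(1))n\sigma^2\log\frac1\sigma$ | $\Theta(n\sigma^2)$ |
| Best labeling, terms of any approximating mixture | $\Theta(n\sigma^2\log\frac1\sigma)$ | $\Theta(n\sigma^2)$ |

The second row is attained by an explicit birth density of the form already used in [1]. The last two rows show that no labeling, and no method of merging hypotheses, removes the exponential growth. This cost differs from that of matching two observed point sets, whose entropy and list size are studied in [8]. In the present model the matching entropy is only $O(n\sigma^d)$.

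The obstruction is that two objects can be exchanged by rotating them about their midpoint. Its qualitative form, the absence of a continuous ordering of point clouds for $d\ge2$, is known; see Dym, Lawrence and Siegel [9], who also use weighted sorting along directions. The gain from a linear to a quadratic dependence on the noise follows the idea behind Raz's counterexample to strong parallel repetition [10] and the spherical cubes of [11]. The tensorization in the lower bound is in the spirit of [12], and its inverse-square weight is that of Hardy inequalities for antisymmetric functions [13]. To our knowledge, the exponents above and the constant $4\pi$ are new.

Section II defines the model and three exponents. Section III treats GLMB births. Section IV gives the lower bounds for arbitrary labelings, and Section V gives the matching constructions. Section VI concludes. Proofs are collected in the Appendix.

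## II. Background

### A. Labeled RFSs

A labeled RFS is a random finite subset $\mathbf X$ of $\mathbb R^d\times\mathbb L$ with distinct labels, where $\mathbb L$ is countable. Its unlabeled version $X$ is its projection on $\mathbb R^d$. In the notation of [1], a GLMB has density

$$\boldsymbol\pi(\mathbf X)=\Delta(\mathbf X)\sum_{c\in\mathbb C}w^{(c)}(\mathcal L(\mathbf X))\prod_{(x,\ell)\in\mathbf X}p^{(c)}(x,\ell).\tag{1}$$

Here $\Delta$ is the distinct label indicator, $\mathcal L(\mathbf X)$ is the label set, $\mathbb C$ is countable, the weights are nonnegative, and each $p^{(c)}(\cdot,\ell)$ is a probability density. The posterior is a mixture indexed by *hypotheses* $(c,I,\theta)$, where $I$ is a label set and $\theta$ is an association map [1, Prop. 7].

In a labeled multi-Bernoulli (LMB) RFS, each of finitely many labels $\ell$ is independently present with probability $r_\ell\in[0,1]$ and has its own state density. Conditional on a hypothesis the posterior is an LMB, so a $\delta$-GLMB with $K$ terms is a mixture of $K$ LMBs.

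### B. Birth and Observation Model

Fix $d\ge2$. Let $\Lambda_T=[0,T)^d$, where $T$ is a power of two, and put $n=T^d$. A *labeling* is any labeled RFS whose unlabeled version is Poisson with unit intensity on $\Lambda_T$. Other constant intensities reduce to this one by a change of length unit.

An object at $x$ generates the measurement $z=x+\sigma w$. The vectors $w$ are standard Gaussian, independent of each other and of $\mathbf X$, and $G$ denotes the density of $\sigma w$. There is no clutter and every object is detected. Given the measurement set $Z$, the unlabeled posterior is a single multi-Bernoulli [6, Sec. III-B]. This model therefore isolates the cost of the labels.

We list the $N$ objects in uniformly random order and write $\vec x,\vec z,\vec\ell$ for their positions, measurements and labels. The conditional law of $\vec\ell$ given $\vec x$ is permutation equivariant. Given $\vec z$, a value of $\vec\ell$ is the same as a pair $(I,\theta)$, and is called a *label hypothesis*.

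Logarithms are natural. The symbols $\mathsf H,\mathsf h,\mathsf I$ denote entropy, differential entropy and mutual information, and $d_{\rm TV}\in[0,1]$ is total variation distance. Constants $C$ depend only on $d$.

### C. Hypothesis Exponents

**Definition 1** *For fixed $\sigma$, each exponent below is the infimum of the $R\ge0$ for which some sequence of labelings has the stated property as $T\to\infty$.*

- *$R_{\rm lab}(\sigma)$: there is a list $\mathcal K(\vec z)$ of at most $e^{nR}$ label hypotheses with $\Pr(\vec\ell\in\mathcal K(\vec z))\to1$.*
- *$R_{\rm mix}(\sigma)$: there is a mixture $\hat{\boldsymbol\pi}(\cdot|Z)$ of at most $e^{nR}$ LMBs with $\mathbb E\,d_{\rm TV}(\boldsymbol\pi(\cdot|Z),\hat{\boldsymbol\pi}(\cdot|Z))\to0$.*
- *$R_{\rm tr}(\sigma)$: the labelings are GLMBs, and the expected total weight of the $\lfloor e^{nR}\rfloor$ heaviest posterior hypotheses tends to one.*

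The exponent $R_{\rm tr}$ describes truncation of the conjugate update. For $R_{\rm mix}$, all parameters of the mixture may be chosen after seeing $Z$, so merging and refitting are allowed.

## III. GLMB Labelings

This section shows that $R_{\rm tr}(\sigma)$ has order $\sigma$.

### A. Dyadic Labeling

The *dyadic labeling* gives each object, as its label, the largest dyadic cube of side at most one that contains that object and no other. Call a finite set of disjoint dyadic cubes in $\Lambda_T$, of side at most one, *admissible* if the parent of every member of side less than one contains another member.

**Proposition 2** *The dyadic labeling is a GLMB with $|\mathbb C|=1$ and*

$$p(x,\ell)=\frac{1_\ell(x)}{\operatorname{vol}\ell},\qquad w(I)=e^{-n}\,1\{I\text{ admissible}\}\prod_{\ell\in I}\operatorname{vol}\ell .$$

*It gives $R_{\rm tr}(\sigma)\le C\sigma$.*

This density has the form of the birth model in [1, eq. (26)]. The prediction and update equations of [1] apply to it without change, and the factorial number of hypotheses disappears.

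### B. Optimality Within the Conjugate Family

**Proposition 3** *Let $0<\sigma\le1$ and $R<\sigma/62$. For every sequence of labelings of the form (1), the expected total weight of the $\lfloor e^{nR}\rfloor$ heaviest posterior hypotheses tends to zero.*

Each product term of the birth density must fit under the constant Poisson density. This bounds its weight in terms of the peaks of its factors. The noise then reduces the contribution of a typical factor by a fraction of order $\sigma$.

## IV. Lower Bounds for Arbitrary Labelings

### A. A Single Pair

Let $P_v$ be the semigroup of Brownian motion on the unit sphere of $\mathbb R^d$, with generator one half of the Laplacian. Put $Sf(e)=f(e)+f(-e)$. Norms on the sphere refer to the uniform probability measure.

**Lemma 4** *The inequality*

$$2\|P_vf\|_p^p\le e^{-\gamma v}\|Sf\|_p^p\qquad(0\le f\in L^p,\ 0\le v\le v_0)\tag{2}$$

*holds in each of the following cases.*

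1. *$d\ge2$, $p=2$, $\gamma=1/4$ and $v_0=1$.*
2. *$d=2$, $p>1$, $0<\epsilon<1$, $\gamma=2(1-\epsilon)(p-1)/p$, and some $v_0=v_0(p,\epsilon)>0$.*

In the application, $e$ is the direction from one object to a neighbor, and $f(e)$ is the probability that the first object has the smaller label. Equivariance forces $Sf=1$. At distance $r$, the noise diffuses $e$ for a time of about $2\sigma^2/r^2$. Inequality (2) tensorizes, so the losses from different pairs add even if every label depends on the whole scene.

### B. Lists and Mixtures

Define

$$\Gamma_2(\sigma)=\sigma^2\log(1/\sigma),\qquad \Gamma_d(\sigma)=\sigma^2\quad(d\ge3).$$

**Proposition 5** *There is $c_d>0$, which for $d=2$ may be any positive number below $4\pi$, such that the following holds for every sufficiently small $\sigma$. Put $K=\exp(c_d\,n\Gamma_d(\sigma))$ and take any sequence of labelings. As $T\to\infty$:*

1. *Any lists $\mathcal K(\vec z)$ of at most $K$ label hypotheses satisfy $\Pr(\vec\ell\in\mathcal K(\vec z))\to0$.*
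2. *Any mixtures $\hat{\boldsymbol\pi}(\cdot|Z)$ of at most $K$ LMBs satisfy $\mathbb E\,d_{\rm TV}(\boldsymbol\pi(\cdot|Z),\hat{\boldsymbol\pi}(\cdot|Z))\to1$.*

Thus, with fewer terms, the error tends to its largest possible value, for data drawn from the model itself.

Remark: Overlap between objects accounts for less than this. If $X$ were known, the source of a measurement $z$ could be encoded with probabilities proportional to $G(z-x)$, $x\in X$. Since $\log(1+\sum t_i)\le\sum\log(1+t_i)$, the expected code length per object would be at most

$$\sigma^d\,\mathbb E\!\int\log\big(1+e^{(|w|^2-|y|^2)/2}\big)dy=C\sigma^d=o(\Gamma_d(\sigma)).$$

Remark: Later data need not resolve the ambiguity. Suppose the objects follow independent random walks with steps $\mathcal N(0,\sigma_Q^2\mathrm{Id})$. Reveal all their future positions exactly, each trajectory being linked to its first measurement. The precision-weighted mean of $z_i$ and the next position is $x_i$ plus Gaussian noise of standard deviation $\sigma_*=(\sigma^{-2}+\sigma_Q^{-2})^{-1/2}$. The difference of these two quantities and all later steps are independent of the means and of the labeled birth state. Hence part 1 still holds with $\sigma_*$ in place of $\sigma$.

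## V. Attaining the Lower Bounds

### A. Sketches

The constructions attach labels with the help of a randomized description of the scene.

**Definition 6** *A sketch on $\Lambda_B$ is a random element $A$, jointly distributed with a labeling on $\Lambda_B$ whose label set is $\{1,\dots,N\}$, such that $\mathsf I(A;\vec x)<\infty$. The noise and the random order are independent of $(A,\mathbf X)$. The cost of the sketch is*

$$\kappa=\mathsf I(A;\vec x\,|\,\vec z)+\mathsf H(\vec\ell\,|\,A,\vec z)=\mathsf I(A,\vec\ell;\vec x\,|\,\vec z)+\mathsf H(\vec\ell\,|\,A,\vec x).\tag{3}$$

*It is a product sketch if $A$ determines $N$ and, given $A$, the positions of the labeled objects are independent and have densities.*

The two expressions in (3) agree by the chain rule. The next lemma is a list version of Wyner–Ziv coding [14].

**Lemma 7** *Let $B$ be a power of two. A sketch on $\Lambda_B$ of cost $\kappa$ gives*

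$$R_{\rm lab}(\sigma)\le\kappa/B^d+C\sigma/B.$$

*A product sketch gives the same bound for $R_{\rm mix}(\sigma)$. In that case every larger rate is also attained by truncating the posterior of a finite $\delta$-GLMB birth whose unlabeled version is within $o(1)$ of the Poisson RFS in total variation.*

### B. Smooth Refinement

Fix, for each $d$, a density $\varphi$ supported in the unit ball with $\sqrt\varphi$ smooth. The following procedure replaces dyadic cubes by smooth windows.

*Sampling a refinement sketch*

- Make all objects active, and start at level $j=0$.
- For each active object $i$, draw an anchor $y_{ij}=x_i+2^{-j}\xi_{ij}$, with independent $\xi_{ij}\sim\varphi$.
- Retire every object whose anchor is more than $2^{1-j}$ from all other anchors of level $j$.
- Repeat at the next level until all objects have retired.
- Label the objects by the lexicographic rank of $y_{i0}$, and let $A$ be the anchor sequences indexed by label.

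**Proposition 8** *For $\sigma\le1/2$, this is a product sketch with $\kappa\le CB^d\Gamma_d(\sigma)$.*

By the last assertion of Lemma 7, exactness of the Poisson law is essential in Proposition 3. A vanishing perturbation of the birth law lowers the truncation exponent from order $\sigma$ to $O(\Gamma_d(\sigma))$.

### C. The Planar Constant

Let $d=2$ and $2\sigma<\delta\le1/10$. Write $r_{ij}=|x_j-x_i|$ and $e_{ij}=(x_j-x_i)/r_{ij}$, and let $[t]=\min(1,\max(0,t))$.

*Sampling a direction sketch*

- Draw anchors $y_i=x_i+\delta\xi_i$, with independent $\xi_i\sim\varphi$. Join objects whose anchors are within $2\delta$. The connected components are called clusters.
- Flag each cluster of size $k\ge2$ with probability $\cos^2\chi$, where $\chi=\frac\pi2[r_{\min}/\sigma-1]$ and $r_{\min}$ is its smallest distance $r_{ij}$.
- Order each flagged cluster uniformly at random.
- For each other cluster of size $k\ge2$, draw a unit vector $\alpha$ and an order $\prec$ with joint density proportional to $\psi^2$, where

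$$\psi=\prod_{i\prec j}\big[b_k\langle\alpha,e_{ij}\rangle\big],\qquad b_2=1,\quad b_k=k^2\ \ (k\ge3).$$

- Sort the clusters by their lexicographically least anchors, and number the objects cluster by cluster in the chosen orders.
- Let $A$ be the unordered set of anchors, together with the flag or direction of each cluster.

**Proposition 9** *This sketch has cost*

$$\kappa\le B^2\big(4\pi(1+C\delta^2)\sigma^2\log(1/\sigma)+C\sigma^2/\delta^2\big).$$

Let $B\to\infty$ in Lemma 7, and take $\delta=(\log(1/\sigma))^{-1/4}$ in Proposition 9. Together with Propositions 2, 3, 5 and 8, this proves the main result.

**Theorem 10** *For the model of Section II-B and each $d\ge2$, as $\sigma\to0$,*

$$R_{\rm tr}(\sigma)=\Theta(\sigma),\qquad R_{\rm lab}(\sigma)=\Theta(\Gamma_d(\sigma)),\qquad R_{\rm mix}(\sigma)=\Theta(\Gamma_d(\sigma)).$$

*In the plane,*

$$R_{\rm lab}(\sigma)=(4\pi+o(1))\,\sigma^2\log(1/\sigma).$$

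## VI. Conclusion

For a large uniform Poisson birth observed in small Gaussian noise, the factorial ambiguity of the labeled Poisson RFS can be removed within the GLMB family. An exponential ambiguity remains under every labeling. We found the order of its exponent for all $d\ge2$ and its leading constant in the plane. The lower bounds concern labels that are part of the hidden state, and do not apply to labels assigned from the measurements. The constructions of Section V use random coding and are not proposed as algorithms. The leading constants of $R_{\rm tr}$ and $R_{\rm mix}$, and that of $R_{\rm lab}$ for $d\ge3$, remain open.

## Appendix

Expectations of sums over objects or pairs are computed by the Mecke formula [15]: one integrates over their positions, while the remaining objects form an independent Poisson RFS. We begin with two elementary estimates.

**Lemma 11** *Let $U$ be uniform on $[0,1)^d$ and $\xi\sim\varphi$. For $t>0$,*

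$$h_0(t):=\mathsf h(U+tw)\le Ct,\qquad h_1(t):=\mathsf h(\xi+tw)-\mathsf h(\xi)\le C\min(t,t^2).$$

**Proof:** For $t\ge1$, the Gaussian maximum entropy bound gives $C+d\log t$ for both quantities.

Let $t<1$. At distance $u$ from $\{0,1\}$, the density $k$ of one coordinate of $U+tw$ satisfies $\min(k,1-k)\le e^{-u^2/2t^2}$. Since $-k\log k\le C\sqrt{\min(k,1-k)}$, integration gives the first bound. By de Bruijn's identity, the derivative of $\mathsf h(\xi+\sqrt s\,w)$ in $s$ is half the Fisher information of $\xi+\sqrt s\,w$. Convolution does not increase Fisher information, and that of $\xi$ is finite. This gives the second bound. □

For a grid of cubes $D$ of side $s$, put $Q_s(D|z)=(G*1_D)(z)$. This is a probability distribution on the grid. If $x$ is uniform on a union of grid cubes and $D(x)$ is its cube, rescaling gives

$$\mathbb E[-\log Q_s(D(x)|z)]=h_0(\sigma/s).\tag{4}$$

**Lemma 12** *A probability density $p$ with $M=\|p\|_\infty<\infty$ satisfies*

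$$\|G*p\|_2^2\le\frac{M}{1+\sigma M^{1/d}/4}.$$

**Proof:** Put $f=p/M$, $y=\sigma M^{1/d}$ and $D(h)=M\int f(x)(1-f(x+h))dx$. For $a,b,c\in[0,1]$ we have $a(1-c)\le a(1-b)+b(1-c)$, so $D$ is subadditive. With $H=\sqrt2\sigma w$ and any integer $k\ge1$,

$$1-\frac{\|G*p\|_2^2}{M}=\mathbb ED(H)\ge\frac{\mathbb ED(kH)}k\ge\frac{1-(4\pi k^2y^2)^{-d/2}}k .$$

The last step bounds the density of $kH$ by its maximum. If $y\le1$, take $k=\lceil1/y\rceil\le2/y$, which gives $\|G*p\|_2^2/M\le1-y/4$. If $y>1$, take $k=1$, which gives $\|G*p\|_2^2/M\le1/(2y)$. Each bound is at most $1/(1+y/4)$. □

**Proof of Proposition 2:** Dyadic cubes are nested or disjoint, so the labels produced by the rule are disjoint. The parent of a label of side less than one contains a second object, and hence contains that object's label. The label set is therefore admissible. Conversely, placing one point in each cube of an admissible set produces exactly those labels. The labeled density equals $e^{-n}$ on these configurations and zero elsewhere, which is the stated formula.

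Given $\vec z$, consider the following simulation. At level $j=0,1,\dots$, each active index $i$ draws a cube from $Q_{2^{-j}}(\cdot|z_i)$. It stays active if and only if another index draws the same cube. A label vector corresponds bijectively to its transcript of cubes. The probabilities $Q(\vec\ell\,|\vec z)$ of these transcripts therefore sum to at most one.

For the true labels, $-\log Q(\vec\ell\,|\vec z)$ is a sum of $n$ independent, identically distributed contributions, one from each unit cube. An object is active at level $j\ge1$ with probability at most $2^{-(j-1)d}$, independently of its position and noise. By (4), each contribution has mean at most

$$h_0(\sigma)+\sum_{j\ge1}2^{-(j-1)d}h_0(2^j\sigma)\le C\sigma .$$

For $R>C\sigma$, the law of large numbers shows that $\{\vec\ell:Q(\vec\ell\,|\vec z)\ge e^{-nR}\}$ contains the true labels with probability tending to one. This list has at most $e^{nR}$ members. Since $|\mathbb C|=1$, hypotheses and label hypotheses coincide. □

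**Proof of Proposition 3:** The set $Z$ is Poisson with intensity $k=G*1_{\Lambda_T}\le1$. The posterior weight of a hypothesis is therefore

$$W(c,I,\theta)=\frac{w^{(c)}(I)\prod_{\ell\in I}(G*p^{(c)}(\cdot,\ell))(z_{\theta(\ell)})}{e^{-n}\prod_{z\in Z}k(z)} .$$

Regard $(c,I)$ as a hidden mixture index, and let $W$ be the weight of the true hypothesis.

Fix $(c,I)$ with weight $\omega=w^{(c)}(I)>0$ and $m=|I|\ge n/2$. Let $\mu$ be the geometric mean of the numbers $\|p^{(c)}(\cdot,\ell)\|_\infty$, $\ell\in I$. This product term is bounded almost everywhere by the unlabeled density $e^{-n}$. Hence $\omega\mu^m\le e^{-n}$, and also $\omega\le1$.

Given $(c,I)$, the measurements of the labeled objects are independent with densities $G*p^{(c)}(\cdot,\ell)$. Lemma 12 and convexity of $t\mapsto\log(1+e^t)$ give

$$\mathbb E\Big[W\prod_{z\in Z}k(z)\,\Big|\,c,I\Big]\le\min(1,e^n\mu^m)\,(1+\sigma\mu^{1/d}/4)^{-m}.$$

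If $\mu\le e^{-4}$, the right side is at most $e^{-n}$. Otherwise it is at most $(1+\sigma/30)^{-n/2}$. In both cases it is at most $e^{-n\sigma/62}$.

By (4), the nonnegative variable $-\sum_{z\in Z}\log k(z)$ has mean $nh_0(\sigma/T)=o(n)$. Also $\Pr(N<n/2)\to0$. Markov's inequality now gives $\Pr(W>e^{-nR'})\to0$ for $R<R'<\sigma/62$. The expected weight of the $\lfloor e^{nR}\rfloor$ heaviest hypotheses is at most $e^{n(R-R')}+\Pr(W>e^{-nR'})$, which tends to zero. □

**Proof of Lemma 4:** For case 1, split $f$ into even and odd parts $f_+,f_-$. Then $|f_-|\le f_+=Sf/2$. The spectral gap on the sphere gives $\|P_vf_-\|_2^2\le e^{-v}\|f_-\|_2^2$. Consequently

$$2\|P_vf\|_2^2\le\tfrac12(1+e^{-v})\|Sf\|_2^2\le e^{-v/4}\|Sf\|_2^2 .$$

For case 2, normalize $\|Sf\|_p=1$. For $0<t\le v$, put

$$g=(P_tf)^{p/2},\qquad m(e)=\min(g(e),g(-e)),\qquad F(t)=2\|g\|_2^2 .$$

The function $g$ is smooth and positive. Integration by parts on the circle gives

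$$F'(t)=-\frac{2(p-1)}p\cdot2\|g'\|_2^2 .\tag{5}$$

For $a,b\ge0$ we have $(a+b)^p\ge a^p+b^p+(2^p-2)\min(a,b)^p$. Since $\|SP_tf\|_p\le1$, it follows that

$$F(t)+(2^p-2)\|m\|_2^2\le1 .$$

If $F(v)\le e^{-2v}$, then (2) holds because $\gamma<2$. Otherwise $e^{-2v}\le F(t)\le1$ and $\|m\|_2^2\le2v/(2^p-2)$ for all $t\le v$. In this case we claim that, for $v\le v_0(p,\epsilon)$,

$$\|g'\|_2^2\ge(1-\epsilon)\|g\|_2^2 .\tag{6}$$

We may assume $\|g'\|_2\le\|g\|_2$. Then $\|m'\|_2^2\le2\|g'\|_2^2\le1$, so

$$\|m\|_\infty^2\le\|m\|_2^2+4\pi\|m\|_2\|m'\|_2=O_p(\sqrt v).$$

The continuous odd function $g(e)-g(-e)$ vanishes at some $e_0$. Put $b=g(e_0)\le\|m\|_\infty$. The function $g-b$ vanishes at both ends of two arcs of length $\pi$. Wirtinger's inequality on each arc gives $\|g'\|_2\ge\|g-b\|_2\ge\|g\|_2-b$. This proves (6) for small $v_0$.

Combining (5) and (6) gives $F'\le-\gamma F$, and hence $F(v)\le e^{-\gamma v}$. □

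**Proof of Proposition 5:** *Step 1: selection of pairs.* Fix a small negative power of two $\delta\le1/4$, and divide $\Lambda_T$ into cells of side $\delta$. Put $\rho=\sigma\log(1/\sigma)$, and take $\sigma$ so small that $12\rho\le\delta^2$. Realize the noise by independent Brownian paths $x_i(t)$, $0\le t\le\sigma^2$, running from $x_i$ to $z_i$.

For indices $i<j$, write $x_j(t)-x_i(t)=r(t)e(t)$ with $|e(t)|=1$. Call the pair *good* if

- $x_i$ and $x_j$ are the only objects of one cell;
- their midpoint is at least $\delta^2$ from the boundary of that cell;
- $6\rho\le r(0)\le\delta^2$, and $|r(t)-r(0)|\le\delta r(0)$ for all $t\le\sigma^2$.

These conditions are preserved when the pair is rotated about its midpoint. Each member of a good pair is at least $6\rho$ from every other object.

Let $\mathcal G$ record $N$, the indices of the good pairs, their midpoint paths and radial paths, and the paths of all other objects. Number the good pairs $a=1,\dots,m$. Given $\mathcal G$, their initial directions $e_a$ are independent and uniform. By the skew-product decomposition of Brownian motion [16], their final directions $e_a'$ are obtained by independent spherical Brownian motions run for times

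$$v_a=\int_0^{\sigma^2}\frac{2\,dt}{r_a(t)^2}\le\frac{\sigma^2}{\rho^2}.$$

Thus $v_a\le v_0$ for small $\sigma$. Note that $\vec z$ is a function of $(\mathcal G,e')$.

Put $V=\sum_av_a$. The cells contribute independently, so $V/n$ converges in probability to a constant $\nu$. The condition on $r(t)$ holds with probability tending to one as $\sigma\to0$, uniformly in $r(0)\ge6\rho$. Integrating over the midpoint and the difference of an unordered pair gives

$$\nu\ge(1-o(1))\frac{e^{-\delta^d}(1-2\delta)^d}{(1+\delta)^2}\int_{6\rho\le|u|\le\delta^2}\frac{\sigma^2}{|u|^2}\,du .\tag{7}$$

For $d=2$ the right side is $(1-O(\delta)-o(1))\,2\pi\sigma^2\log(1/\sigma)$. For $d\ge3$ and fixed $\delta$, it is at least a positive constant times $\sigma^2$.

*Step 2: lists.* Fix a total order on $\mathbb L$. Let $s_a=1$ if the first member of pair $a$ has the smaller label, and $s_a=-1$ otherwise. Condition on $\mathcal G$, and put $f(e)=\Pr(s=(1,\dots,1)\,|\,\mathcal G,e)$.

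Replacing $e_a$ by $-e_a$ exchanges the positions of the two members. By equivariance, for every $\tau\in\{\pm1\}^m$,

$$\Pr(s=\tau\,|\,\mathcal G,e)=f(\tau_1e_1,\dots,\tau_me_m).$$

Hence $S_1\cdots S_mf=1$, where $S_a$ acts on coordinate $a$. Let $P=\bigotimes_aP_{v_a}$. The labels are independent of the Brownian increments given $\vec x$, so reversibility gives $\Pr(s=\tau\,|\,\mathcal G,e')=(Pf)(\tau e')$.

Operators on different coordinates commute and preserve nonnegativity. Applying (2) to one coordinate at a time therefore gives

$$\mathbb E\Big[\sum_\tau\Pr(s=\tau\,|\,\mathcal G,e')^p\,\Big|\,\mathcal G\Big]=2^m\|Pf\|_p^p\le e^{-\gamma V}.$$

By Hölder's inequality, any list $\mathcal S(\mathcal G,e')$ of at most $K'$ sign vectors satisfies

$$\Pr(s\in\mathcal S\,|\,\mathcal G)\le(K')^{1-1/p}e^{-\gamma V/p}.\tag{8}$$

Thus $\Pr(s\in\mathcal S)\to0$ whenever $K'\le e^{nR}$ with $R<R_*:=\gamma\nu/(p-1)$.

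For $d\ge3$ use case 1 of Lemma 4, so that $R_*=\nu/4$. For $d=2$ use case 2, so that $R_*=2(1-\epsilon)\nu/p$, and take $p-1,\epsilon,\delta$ small. By (7), with $c_d$ as in the statement,

$$R_*>c_d\Gamma_d(\sigma)+\sigma^3\tag{9}$$

for all small $\sigma$. Each label hypothesis determines a sign vector, so part 1 follows.

*Step 3: a single LMB.* Fix $\vec z$. Let $J$ index the measurements that are at least $2\rho$ from all others. The open balls $O_j$ of radius $\rho$ about $z_j$, $j\in J$, are disjoint. Put $\eta=n\sigma^4$. For a labeled set $\mathbf Y$, let $D(\mathbf Y)$ count the balls that do not contain exactly one of its objects, and define

$$\mathcal T=\{\mathbf Y:|\mathbf Y|\le2n,\ D(\mathbf Y)\le2\eta\}.$$

For an LMB $q$, let $g_q(j)$ be a label whose object is most likely to be present in $O_j$. Let $D_q(\mathbf Y)$ count the $j\in J$ for which $\mathbf Y$ has no object with label $g_q(j)$ in $O_j$. Put $\mathcal E_q=\{D_q\le7\eta\}$.

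A sum $Y$ of independent Bernoulli variables with largest parameter $t$ satisfies $\Pr(Y\ne1)\ge(1-t)/3$. For $t\ge1/2$, this follows by conditioning on the other variables. For $0<t<1/2$, let $u$ be the sum of the odds, each of which is at most one. Then

$$\frac{\Pr(Y=0)}{\Pr(Y=1)}=\frac1u,\qquad\frac{\Pr(Y=2)}{\Pr(Y=1)}\ge\frac{u-1}2 .$$

One of these ratios is at least $1/2$, so $\Pr(Y\ne1)\ge1/3$. The case $t=0$ is trivial.

It follows that $\mathbb E_q(D_q-3D)\le0$. Deleting one object changes $D_q-3D$ by at most four. By the Efron–Stein inequality, its variance is at most $16\sum_\ell r_\ell$. On $\mathcal T\setminus\mathcal E_q$ it exceeds $\eta$. Apply Chebyshev's inequality to $D_q-3D$ if $\sum r_\ell\le3n$, and to $|\mathbf Y|$ otherwise. Uniformly in $q$ and $\vec z$,

$$q(\mathcal T\setminus\mathcal E_q)\le\max(48n/\eta^2,\,3/n)\to0 .\tag{10}$$

*Step 4: mixtures.* Call object $i$ a *stray* if $|z_i-x_i|\ge\rho$. For small $\sigma$ this has probability at most $\sigma^4/2$. With probability tending to one, $N\le2n$ and there are at most $\eta$ strays. We work on this event.

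For all but $2\eta$ indices $j\in J$, the ball $O_j$ contains $x_j$ and no other object, because each stray affects at most two balls. In particular, $\mathbf X\in\mathcal T$.

All but $2\eta$ members of good pairs belong to $J$. Indeed, suppose that a member $j\notin J$ is not a stray. Then some other measurement $z_i$ satisfies $|z_i-x_j|<3\rho$. The $6\rho$ separation implies that $i$ is a stray, and that $z_i$ has this property for at most one member.

If also $\mathbf X\in\mathcal E_q$, then $g_q$ gives the true labels of all but $11\eta$ members of good pairs. The sign vector $s$ is then within Hamming distance $11\eta$ of a vector determined by $q$, $\vec z$ and $\mathcal G$. Since $m\le n$, this Hamming ball has at most $e^{n\sigma^3}$ elements for small $\sigma$.

Let $\mathcal E$ be the union of the sets $\mathcal E_q$ over the at most $K$ terms of $\hat{\boldsymbol\pi}(\cdot|Z)$. By (8) and (9), $\Pr(\mathbf X\in\mathcal E)\to0$. Hence $\mathbb E\,\boldsymbol\pi(\mathcal T\setminus\mathcal E\,|Z)\to1$. By (10), $\hat{\boldsymbol\pi}(\mathcal T\setminus\mathcal E\,|Z)\to0$ uniformly. This proves part 2. □

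**Proof of Lemma 7:** Divide $\Lambda_T$ into $k=n/B^d$ translates of $\Lambda_B$, and append the block index to every label. Fix $\epsilon>0$. Draw a codebook of $M=\lceil e^{k(\mathsf I(A;\vec x)+\epsilon)}\rceil$ independent words $A^{(c)}$, each consisting of $k$ independent copies of $A$.

Define a labeled RFS $\boldsymbol\pi'$ by choosing $c$ uniformly and sampling each block from its conditional law given the corresponding entry of $A^{(c)}$. The soft covering lemma [17, Secs. IV and VII] states that, for a random codebook of rate above the mutual information, this output mixture approaches the $k$-fold product law in expected total variation. Thus the unlabeled version of $\boldsymbol\pi'$ is within expected distance $o(1)$ of the Poisson RFS.

Averaged over the codebook, the selected word, objects, labels and measurements are $k$ independent copies of the sketch model. The other words are independent of them.

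Suppose first that the block of origin of every measurement is known. List the pairs $(c',\vec\ell\,')$ satisfying

$$\log\frac{p(\vec z\,|A^{(c')})}{p(\vec z)}\ge k(\mathsf I(A;\vec z)-\epsilon),\qquad\Pr(\vec\ell\,'\,|A^{(c')},\vec z)\ge e^{-k(\mathsf H(\vec\ell|A,\vec z)+\epsilon)},$$

where the probabilities refer to the $k$-fold sketch model. By the law of large numbers, the true pair is listed with probability tending to one.

An independent word passes the first test with probability at most $e^{-k(\mathsf I(A;\vec z)-\epsilon)}$. For each word, at most $e^{k(\mathsf H(\vec\ell|A,\vec z)+\epsilon)}$ label vectors pass the second. Moreover $\mathsf I(A;\vec x)-\mathsf I(A;\vec z)=\mathsf I(A;\vec x\,|\vec z)$. By Markov's inequality, the list has at most $e^{k(\kappa+4\epsilon)}$ entries with probability tending to one. Replace it by the empty list when it is larger.

By (4) and the law of large numbers, the vector of blocks of origin lies, with probability tending to one, in a list of size at most $e^{n(h_0(\sigma/B)+\epsilon)}$ determined by $\vec z$. Take the union of the preceding lists over these candidates. Its rate is at most $\kappa/B^d+C\sigma/B+5\epsilon$.

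Fix codebooks for which both the failure probability and the distance from the Poisson RFS tend to zero. Define $\boldsymbol\pi$ by sampling an exact Poisson RFS and attaching labels with their conditional law under $\boldsymbol\pi'$, arbitrarily where that law is undefined. Then $\boldsymbol\pi$ is a labeling and $d_{\rm TV}(\boldsymbol\pi,\boldsymbol\pi')\to0$. The same lists therefore succeed under $\boldsymbol\pi$.

For a product sketch, $\boldsymbol\pi'$ is a $\delta$-GLMB with $M$ terms, and its posterior hypotheses are the pairs $(c,\vec\ell)$. Keep as many of the heaviest as the list size allows, and renormalize to obtain $\hat{\boldsymbol\pi}(\cdot|Z)$. Under $\boldsymbol\pi'$ its expected error is at most the failure probability of the list. Passing from $\boldsymbol\pi'$ to $\boldsymbol\pi$ increases the expected error by at most $2d_{\rm TV}(\boldsymbol\pi,\boldsymbol\pi')$, by the triangle inequality for the joint laws of $(\mathbf X,Z)$. □

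**Proof of Proposition 8:** Let $\varphi_j$ be the density of $2^{-j}\xi$. An object that is active at level $j\ge1$ has another object within distance $2^{3-j}$. The procedure therefore terminates almost surely, and the expected number of objects active at level $j$ is at most $CB^d2^{-jd}$.

Retirement depends only on the anchors. Given $A$, the labeled positions are thus independent, with densities proportional to $1_{\Lambda_B}(x)\prod_j\varphi_j(y_{\ell j}-x)$. Any two of these densities have disjoint supports, as is seen at the first level at which one of the two objects retires. Hence $\mathsf H(\vec\ell\,|A,\vec x)=0$.

The pair $(A,\vec\ell)$ is equivalent to the array $y=(y_{ij})$ indexed by objects. For any kernel $Q$,

$$\kappa=\mathsf I(y;\vec x\,|\vec z)\le\mathbb E\log\frac{p(y|\vec x)}{Q(y|\vec z)} .$$

Let $Q$ run the same procedure, drawing $y_{ij}$ from $(\varphi_j*G)(\cdot-z_i)$. The event that $i$ is active at level $j$ is independent of $(\xi_{ij},w_i)$. Each anchor of level $j$ therefore contributes $h_1(2^j\sigma)$ in expectation, and

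$$\kappa\le CB^d\sum_{j\ge0}2^{-jd}\min(2^j\sigma,4^j\sigma^2)\le CB^d\Gamma_d(\sigma).$$

Comparing instead with anchors uniform on $[-1,B+1]^d$ gives

$$\mathsf I(A;\vec x)\le\mathsf H(N)+CB^d\sum_j2^{-jd}(1+j+\log B)<\infty .\qquad\square$$

**Proof of Proposition 9:** Let $U$ consist of the anchors indexed by objects, the flags, the directions and the orders. Then $(A,\vec\ell)$ is a function of $U$. We use the uniform probability measure for directions and counting measure for orders.

For $k=2$, the normalizing constant is $\|\psi\|_2^2=1/2$. For $k\ge3$, the order obtained by sorting along $\alpha$ has $\psi=1$ unless $|\langle\alpha,e_{ij}\rangle|<k^{-2}$ for some pair. Each such event has probability at most $k^{-2}$, so $\|\psi\|_2^2\ge1/2$. The density $p(u|\vec x)$ is therefore at most $(C/\delta^2)^N$. Comparison with uniform anchors, flags, directions and orders gives $\mathsf I(U;\vec x)<\infty$. Also $\sqrt{p(u|\vec x)}$ is Lipschitz in $\vec x$, because the directional factor is multiplied by $\sin\chi$, which vanishes when $r_{\min}\le\sigma$.

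Given $\vec z$, the vector $\vec x$ is Gaussian with covariance $\sigma^2\mathrm{Id}$, restricted to the convex set $\Lambda_B^N$. Such a law satisfies the logarithmic Sobolev inequality [18]

$$\mathbb E[f^2\log f^2]-\mathbb Ef^2\log\mathbb Ef^2\le2\sigma^2\,\mathbb E|\nabla f|^2 .$$

Apply it to $f=\sqrt{p(u|\cdot)}$ and integrate over $u$ and $\vec z$. This gives

$$\mathsf I(U;\vec x\,|\vec z)\le\frac{\sigma^2}2\,\mathbb E\mathcal J(\vec x),\qquad\mathcal J(\vec x)=4\int\big|\nabla_{\vec x}\sqrt{p(u|\vec x)}\big|^2du .\tag{11}$$

The Fisher information $\mathcal J$ is the sum of the expected conditional Fisher informations of the successive draws. The clusters depend only on the anchors. The contributions are as follows.

- Each anchor contributes $C/\delta^2$.
- A flag contributes $4|\nabla\chi|^2\le C\sigma^{-2}1\{r_{\min}<2\sigma\}$.
- For an unflagged cluster with $k=2$, the density is $2[\cos(\alpha-\vartheta)]^2$ for one order and its antipodal translate for the other, where $\vartheta$ is the angle of $e_{ij}$. The Fisher information in $\vartheta$ is $4$, and $|\nabla_{\vec x}\vartheta|^2=2/r_{ij}^2$. The contribution is exactly $8/r_{ij}^2$.
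- For an unflagged cluster with $k\ge3$, only one order contributes at almost every $\alpha$, and $|\nabla\psi|^2\le(\sqrt2k^2\sum_{i<j}r_{ij}^{-1})^2\le k^6\sum_{i<j}r_{ij}^{-2}$. Since $\|\nabla(\psi/\|\psi\|_2)\|_2\le\|\nabla\psi\|_2/\|\psi\|_2$, the contribution is at most $8k^6\sum_{i<j}r_{ij}^{-2}$.

Every anchor within $\delta$ of $x_i$ lies in the cluster of $y_i$. Thus $(A,\vec x)$ determines the cluster of every object, and also the order in every unflagged cluster. A flagged cluster has $r_{\min}<2\sigma$ and adds at most $\log k!\le k^2$ to $\mathsf H(\vec\ell\,|A,\vec x)$. By (3) and (11),

$$\kappa\le\frac{CB^2\sigma^2}{\delta^2}+\mathbb E\sum\Big(\frac{4\sigma^2}{r_{ij}^2}\big(1+k^61_{\{k\ge3\}}\big)1_{\{r_{ij}>\sigma\}}+Ck^21_{\{r_{ij}<2\sigma\}}\Big),\tag{12}$$

where the sum is over unordered pairs in a common cluster and $k$ is the size of that cluster.

Given one or two objects and their anchors, the remaining anchors form a Poisson RFS of intensity at most one. Exploring the cluster shows that its size is dominated by the total progeny of a branching process with one or two roots and Poisson offspring of mean $4\pi\delta^2\le0.13$. Consequently $\mathbb Ek^7\le C$, and with two roots $\mathbb E[k^61_{\{k\ge3\}}]\le C\delta^2$.

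The pairs with $r_{ij}>\delta$ contribute at most $C\sigma^2\delta^{-2}k^7$ per object to (12), and hence at most $CB^2\sigma^2/\delta^2$ in total. By the Mecke formula, the remaining pairs contribute at most

$$\frac{B^2}2(1+C\delta^2)\int_\sigma^\delta\frac{4\sigma^2}{r^2}\,2\pi r\,dr+CB^2\sigma^2=B^2\Big(4\pi(1+C\delta^2)\sigma^2\log\frac\delta\sigma+C\sigma^2\Big).$$

This proves the stated bound. □

## References

[1] B.-T. Vo and B.-N. Vo, "Labeled random finite sets and multi-object conjugate priors," *IEEE Trans. Signal Processing*, vol. 61, no. 13, 2013.

[2] B.-N. Vo, B.-T. Vo and D. Phung, "Labeled random finite sets and the Bayes multi-target tracking filter," *IEEE Trans. Signal Processing*, vol. 62, no. 24, 2014.

[3] Á. F. García-Fernández, L. Svensson and M. R. Morelande, "Multiple target tracking based on sets of trajectories," *IEEE Trans. Aerospace and Electronic Systems*, vol. 56, 2020.

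[4] E. H. Aoki, P. K. Mandal, L. Svensson, Y. Boers and A. Bagchi, "Labeling uncertainty in multitarget tracking," *IEEE Trans. Aerospace and Electronic Systems*, vol. 52, 2016.

[5] J. L. Williams, "Marginal multi-Bernoulli filters: RFS derivation of MHT, JIPDA and association-based MeMBer," *IEEE Trans. Aerospace and Electronic Systems*, vol. 51, 2015.

[6] Á. F. García-Fernández, J. L. Williams, K. Granström and L. Svensson, "Poisson multi-Bernoulli mixture filter: direct derivation and implementation," *IEEE Trans. Aerospace and Electronic Systems*, vol. 54, 2018.

[7] S. Lin, B.-T. Vo and S. E. Nordholm, "Measurement driven birth model for the generalized labeled multi-Bernoulli filter," arXiv:2604.03918.

[8] "The geometry of correspondence entropy in Poisson displacement channels," arXiv:2612.16082, 2026.

[9] N. Dym, H. Lawrence and J. W. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," *Proc. ICML*, 2024.

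[10] R. Raz, "A counterexample to strong parallel repetition," *SIAM J. Computing*, vol. 40, 2011.

[11] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, "Spherical cubes and rounding in high dimensions," *Proc. FOCS*, 2008.

[12] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *Proc. STOC*, 2014.

[13] M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof, A. Laptev and J. Tidblom, "Many-particle Hardy inequalities," *J. London Math. Soc.*, vol. 77, 2008.

[14] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Information Theory*, vol. 22, 1976.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[16] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths*, Springer, 1965.

[17] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Information Theory*, vol. 59, no. 11, 2013.

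[18] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geometric and Functional Analysis*, vol. 10, 2000.
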